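# How Often Can the Conditional Risk Be Minimized for the Full History?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimin and Lampert proved that empirical conditional risk minimization is almost surely consistent for exponentially mixing processes when the risk is conditioned on a history of fixed length. We determine, for finite alphabets, how much of this guarantee survives conditioning on the full history. Under any prescribed positive summable mixing rate, however fast, consistency is possible at order $\log N$ of the first $N$ time steps and no more, even if the learner chooses the steps. For finitely dependent processes, a fixed set of steps is feasible exactly when it has $N^{o(1)}$ elements up to $N$, and a learner that chooses the steps can use almost all of them. The reason is a new structural fact: every finitely dependent process on a finite alphabet forgets its past outside an event of exponentially small probability.

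## 1 Introduction

Learning theory for dependent data usually replaces independence by mixing. Mixing says that the distant past carries little information about the future when the observations in between are hidden. A learner, however, sees those observations. A checksum, for example, is independent of a message from which one symbol has been erased, but it is determined by the complete message.

This matters for *conditional risk minimization*, where the goal is a hypothesis of small expected loss on the next point given the observed data. Zimin and Lampert (2015) condition on the last $d$ points and prove almost sure consistency of a kernel estimator. They note that the full history is the more common choice, and that it can be reached for processes that are approximately Markov. Classical counterexamples rule out almost sure consistency for the full history at *all* time steps. We ask at how many steps it can be achieved.

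Our contributions are:

- **exact thresholds** for mixing and for finitely dependent processes, attained by the estimator of Zimin and Lampert with a history of logarithmic length,
- an **exponential forgetting theorem** for all finitely dependent processes on a finite alphabet,
- a **one-dependent counterexample** on the unit square that satisfies all their regularity assumptions for every $d$.

The table shows how many of the first $N$ steps can be used.

| process | steps fixed in advance | steps chosen by the learner |
|---|---|---|
| mixing at a given positive summable rate | $O(\log N)$ | order $\log N$ |
| finitely dependent | $N^{o(1)}$ | $(1-o(1))N$, but not all |

## 2 Risk minimization

Let $(z_t)_{t\in\mathbb Z}$ be a stationary process with values in $\mathcal Z$, let $\mathcal H$ be a hypothesis set, and let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss. We write $z_i^j=(z_i,\dots,z_j)$. The conditional risk for the full history and the excess risk of a hypothesis $h_N$ are
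$$R_N(h)=\mathbb E[\ell(h,z_{N+1})\mid z_1^N],\qquad \Delta_N=R_N(h_N)-\inf_{h\in\mathcal H}R_N(h).$$

At step $N$, a *learner* sees $z_1^N$ and an independent random seed, and it either outputs $h_N$ or abstains. Its *schedule* $T$ is the set of steps at which it outputs a hypothesis, and $T(N)=|T\cap[1,N]|$. The schedule is *fixed* if it is a deterministic infinite set. The learner is *consistent* for a process if, almost surely, $\Delta_N\to0$ as $N\to\infty$ within $T$.

Except in Theorem 3, $\mathcal Z$ is an alphabet of $a\ge2$ letters. The positive results hold for every $\mathcal H$ and $\ell$. The negative results use the *sign problem*, in which
$$z=(w,s,y)\in\{0,1,*\}\times\{\pm1\}\times\{\pm1\},\qquad \mathcal H=\{\pm1\},\qquad \ell(h,z)=\mathbb I[h\ne y].$$

## 3 Related work

Kuznetsov and Mohri (2015) and Zimin and Lampert (2017, 2018) study the full-history risk through discrepancies between conditional distributions. The learnability results in the latter two papers assume computable upper bounds on these discrepancies.

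The closest work is on forward estimation. Bailey (1976) and Ryabko (1988) showed that no estimator of the next-symbol distribution is almost surely consistent for all stationary ergodic processes. The example of Györfi et al. (1998) is a function of a Markov chain with frequent resets, so failure under exponential mixing is implicit there for the schedule $T=\mathbb N$. Morvai and Weiss (2005a) prove consistency when the conditional distribution is continuous in the past. For finitarily Markovian processes, they obtain data-dependent schedules of density at least $1-\varepsilon$ (see Morvai and Weiss, 2007). We assume neither property, and we determine how large a schedule can be.

Sharan et al. (2018) show that truncating the history to length $d$ costs at most $I/d$ in average KL divergence, where $I$ is the mutual information between past and future. Han et al. (2024) and Park and Tu (2026) develop this approach further. For a finitely dependent process it bounds the probability of a truncation error of fixed size by $O(1/d)$. Theorem 4 improves this to an exponential bound.

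We use several existing ideas. Hiding an unknown sign behind a pattern that has not yet occurred goes back to Ryabko (1988). Defeating a learner one scale at a time is standard in this area (Bailey, 1976; Morvai and Weiss, 2005b). Parities appear in the lower bounds of Sharan et al. (2018), and Lemma 2 is a Hellinger version of their chain-rule argument. The word constructed in Lemma 3 plays the role of the nearly rank-one matrix products of Kochman and Reeds (2006). There, the existence of such products is an assumption on a finite hidden Markov model. We derive the word from finite dependence alone.

## 4 Results

For a word $W$, let $P(W)$ be its probability and $\hat P(W)$ its relative frequency among the subwords of $z_1^N$ of the same length.

**Definition 1.** Let $d=d_N=2\lfloor(\log_aN)/16\rfloor$. Let $\hat\pi$ be the distribution on $\mathcal Z$ proportional to $z\mapsto\hat P(z_{N-d+1}^Nz)$, chosen arbitrarily if all these frequencies vanish. *Empirical conditional risk minimization* (ECRM) outputs a hypothesis that minimizes $\sum_z\hat\pi(z)\ell(h,z)$ up to $1/N$.

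This is the estimator of Zimin and Lampert with a kernel narrow enough to separate distinct histories. Note that $a^d\le N^{1/8}$.

**Definition 2.** The coefficient $\beta(j)$ is the total variation distance between the joint law of $(z_{-\infty}^0,z_j^\infty)$ and the product of its two marginals. A process is *$m$-dependent* if $\beta(m+1)=0$, and *finitely dependent* if this holds for some $m\ge1$.

**Theorem 1 (mixing).**

1. *If $T$ is fixed and $T(N)=O(\log N)$, then ECRM on the schedule $T$ is consistent for every process with $\sum_j\beta(j)<\infty$.*
2. *Let $\bar\beta(1),\bar\beta(2),\dots$ be any positive numbers, and let $\mathcal N\subseteq\mathbb N$ be infinite. Consider a learner for the sign problem such that, for every process with $\beta\le\bar\beta$, $T(N)/\log N\to\infty$ in probability along $\mathcal N$. Then for some process with $\beta\le\bar\beta$, almost surely $\limsup_{N\in T}\Delta_N=1$.*

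The second part covers every fixed schedule that is not $O(\log N)$. The picture changes once a mixing coefficient is exactly zero.

**Theorem 2 (finite dependence).**

1. *If $T$ is fixed and $T(N)=N^{o(1)}$, then ECRM on the schedule $T$ is consistent for every finitely dependent process.*
2. *If $T$ is any other fixed schedule, then for every learner for the sign problem with schedule $T$ there is a one-dependent process for which, almost surely, $\Delta_N=1$ for infinitely many $N\in T$.*
3. *There is a single abstention rule such that, for every finitely dependent process, ECRM is consistent and $T(N)/N\to1$ almost surely.*

Smoothness does not remove the obstacle in the second part.

**Theorem 3.** *Let $\mathcal Z=[0,1]^2$, $\mathcal H=\{\pm1\}$ and $\ell(h,(x,r))=(1-h\cos\pi r)/2$. For every learner with a fixed schedule that is not $N^{o(1)}$, there is a one-dependent process with the following properties.*

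- *For every $n\geq0$, the conditional density of $z_{n+1}$ given $z_1^n$ is a smooth function of $z_1^{n+1}$ with values in $[1/2,3/2]$. Its partial derivatives of each order are bounded uniformly in $n$.*
- *Almost surely, $\Delta_N=1/4$ for infinitely many $N\in T$.*

This process satisfies the assumptions of Theorems 1 and 2 of Zimin and Lampert (2015) for every history length.

Let $\pi_k$ be the conditional law of $z_{N+1}$ given the last $k$ observations, and let $\|\cdot\|$ denote total variation distance. The positive parts of Theorem 2 rest on the following phenomenon.

**Theorem 4 (forgetting).** *For every finitely dependent process on a finite alphabet and every $t\in(0,1)$, there are $C,\gamma>0$ such that*
$$\mathbb P[\,\|\pi_N-\pi_k\|>t\,]\le Ce^{-\gamma k}\qquad\text{for all }k\le N.$$

We prove the positive statements in this section and the negative ones in Section 5. Since the loss takes values in $[0,1]$, ECRM satisfies
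$$\Delta_N\le2\|\hat\pi-\pi_d\|+2\|\pi_d-\pi_N\|+1/N.\tag{1}$$
The first term is easy to control.

**Lemma 1.** *If $\sum_j\beta(j)<\infty$, then $\mathbb P[\|\hat\pi-\pi_d\|>t]=O(N^{-1/9})$ for every $t>0$.*

*Proof.* Let $W=z_{N-d+1}^N$. Normalizing the vectors $\hat P(W\cdot)$ and $P(W\cdot)$ gives
$$\|\hat\pi-\pi_d\|\le\frac1{P(W)}\sum_z|\hat P(Wz)-P(Wz)|.\tag{2}$$
We have $P(W)\le N^{-1/4}$ with probability at most $a^dN^{-1/4}\le N^{-1/8}$. The frequency of a fixed word of length $d+1$ has variance at most $(2d+1+2\sum_j\beta(j))/(N-d)$. The sum of $|\hat P-P|$ over all such words therefore has expectation $O(N^{-3/8}\sqrt{\log N})$. Markov's inequality at level $tN^{-1/4}$ finishes the proof. ∎

**Lemma 2.** *Let $e_k=\mathbb E\|\pi_\infty-\pi_k\|_2^2$. If $\sum_j\beta(j)<\infty$, then $\sum_ke_k<\infty$.*

*Proof.* Let $f_k$ and $g_k$ be the laws of $z_k$ given $z_{-\infty}^{k-1}$ and given $z_1^{k-1}$, respectively. Put
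$$\eta_k=1-\sum_z\sqrt{f_k(z)g_k(z)},\qquad A_n=\sum_{k=1}^n\eta_k,\qquad \Lambda_n=\prod_{k=1}^n\frac{f_k(z_k)}{g_k(z_k)}.$$
Since $\|f_k-g_k\|_2^2\le8\eta_k$, stationarity gives $\sum_ke_k\le8\,\mathbb EA_\infty$.

The conditional mean of $\sqrt{g_k(z_k)/f_k(z_k)}$ given $z_{-\infty}^{k-1}$ is $1-\eta_k\le e^{-\eta_k}$. Hence $\mathbb E[e^{A_n}\Lambda_n^{-1/2}]\le1$, and $A_n>q+\frac12\log\Lambda_n$ has probability at most $e^{-q}$. For an integer $1\le q<n$,
$$\Lambda_n=\frac{P(z_1^n\mid z_{-\infty}^0)}{P(z_1^n)}\le\frac{P(z_{q+1}^n\mid z_{-\infty}^0)}{P(z_{q+1}^n)}\cdot\frac1{P(z_1^q\mid z_{q+1}^n)}.$$
The first factor exceeds $2$ with probability at most $2\beta(q+1)$. The second exceeds $(ea)^q$ with probability at most $e^{-q}$. Letting $n\to\infty$, we get
$$\mathbb P[A_\infty>(2+\log a)q]\le2e^{-q}+2\beta(q+1),$$
which is summable in $q$. ∎

*Proof of Theorem 1, part 1.* Conditional expectations are orthogonal projections. So $e_k$ is nonincreasing, and $\mathbb P[\|\pi_N-\pi_d\|>t]\le ae_d/(4t^2)$. By assumption, at most $C(k+1)$ elements $N\in T$ have $d_N\le k$. The $j$-th element thus has $d_N\ge j/C-1$, and Lemma 2 gives $\sum_{N\in T}e_{d_N}<\infty$. Also $\sum_{N\in T}N^{-1/9}<\infty$. The claim follows from (1), Lemma 1 and the Borel–Cantelli lemma. ∎

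We now turn to finite dependence. Fix $m$ and put $b=a^m$. For words $u,v$ of positive probability, possibly empty, define
$$K(x\mid u,v)=\frac{P(uxv)}{P(u)P(v)},\qquad x\in\mathcal Z^m.$$
For an $m$-dependent process, $\sum_xP(uxv)=P(u)P(v)$, so $K(u,v)=K(\cdot\mid u,v)$ is a probability vector. The next lemma shows that a nearly extremal one yields a word across which almost no information passes.

**Lemma 3.** *Let the process be $m$-dependent and let $\varepsilon,\delta\in(0,1)$. There is a word $c=uxv$ with $|x|=m$ and $P(c)>0$ that has the following property. Suppose that $W=\alpha x'cx''\omega$ has positive probability, where $|x'|=|x''|=m$, and that*
$$K(x'\mid\alpha,c)\ge\varepsilon,\qquad K(x''\mid c,\omega)\ge\varepsilon.$$
*Then, for $V=vx''\omega$, the laws of the next letter after $W$ and after $V$ are at distance at most $\delta$, and $\|K(W,c)-K(V,c)\|\le\delta$.*

*Proof.* Let $\sigma=\sup_{u,v}\|K(u,v)\|_2^2\le1$ and $\zeta=\delta/(2b)$. Choose $u,v$ such that $\kappa=K(u,v)$ satisfies $\sigma-\|\kappa\|_2^2\le(\varepsilon\zeta/b)^2$. Choose $x$ with $\kappa(x)\ge1/b$.

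Summing out two gaps of length $m$ gives
$$\kappa=\sum_{g',g''\in\mathcal Z^m}K(g'\mid\alpha,u)\,K(g''\mid v,\omega)\;K(\alpha g'u,\,vg''\omega),\tag{3}$$
where terms of weight zero are omitted. This writes $\kappa$ as an average of vectors $K$. The corresponding average of the nonnegative quantity $\|K-\kappa\|_2^2+\sigma-\|K\|_2^2$ equals $\sigma-\|\kappa\|_2^2$.

Since $P(\alpha x'c)\le P(\alpha x'u)P(v)$ and $P(c)\ge P(u)P(v)/b$, we have $K(x'\mid\alpha,u)\ge\varepsilon/b$. Likewise $K(x''\mid v,\omega)\ge\varepsilon/b$. The term $(x',x'')$ in (3) thus has weight at least $(\varepsilon/b)^2$. With $U=\alpha x'u$, it follows that
$$\sigma-\|K(U,V)\|_2^2\le\zeta^2,\qquad K(x\mid U,V)\ge\frac1b-\zeta\ge\frac1{2b}.\tag{4}$$

Now let $e$ range either over all letters or over all words $gc$ with $g\in\mathcal Z^m$. In both cases $\sum_eP(Ye)=p_0P(Y)$ for every word $Y$, with $p_0=1$ or $p_0=P(c)$. Put $\nu_Y(e)=P(Ye)/(p_0P(Y))$. Both conclusions say that $\|\nu_W-\nu_V\|\le\delta$. Since $W=UxV$, the definitions give
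$$K(U,V)=\sum_e\nu_V(e)K(U,Ve),\qquad \nu_W(e)=\nu_V(e)\frac{K(x\mid U,Ve)}{K(x\mid U,V)}.$$
By the first identity and (4), $\sum_e\nu_V(e)\|K(U,Ve)-K(U,V)\|_2^2\le\zeta^2$. By the second identity and Cauchy–Schwarz,
$$\|\nu_W-\nu_V\|\le\frac{\zeta}{2K(x\mid U,V)}\le b\zeta\le\delta.\qquad∎$$

To find occurrences to which the lemma applies, we fix disjoint time intervals of length $|c|+2m$, called *slots*. A slot is a *hit* if it reads $x'cx''$ for some $x',x''\in\mathcal Z^m$. Inside a word $\alpha x'cx''\omega$, this hit is *left $\varepsilon$-bad* if $K(x'\mid\alpha,c)<\varepsilon$, and *right $\varepsilon$-bad* if $K(x''\mid c,\omega)<\varepsilon$.

**Lemma 4.** *Consider any stationary process, any $m$, any $c$ with $P(c)>0$, and a fixed interval containing $J$ slots. The number of left $\varepsilon$-bad hits in the word on this interval is stochastically dominated by $\mathrm{Bin}(J,b\varepsilon P(c))$, provided $b\varepsilon\le 1$. The same holds for right $\varepsilon$-bad hits.*

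*Proof.* Reveal the word from left to right. Given the part $\alpha$ before a slot, the slot is a left bad hit with probability $P(c)\sum K(x'\mid\alpha,c)$, where the sum runs over the terms smaller than $\varepsilon$. This is at most $b\varepsilon P(c)$. For right bad hits, reveal the word from right to left. ∎

*Proof of Theorem 4.* Apply Lemma 3 with $\varepsilon=1/(12b)$ and $\delta=t/2$. Place $J=\lfloor k/(|c|+2m)\rfloor$ slots among the last $k$ positions, and put $\lambda=JP(c)$. By $m$-dependence, the number of hits is binomial with mean $\lambda$. It exceeds $\lambda/2$ except with probability $e^{-\lambda/8}$.

We discard the hits that are left $\varepsilon$-bad in $z_1^N$, those that are left $\varepsilon$-bad in $z_{N-k+1}^N$, and those that are right $\varepsilon$-bad, which means the same in both words. By Lemma 4 and the Chernoff bound, each of these three groups has fewer than $\lambda/6$ members except with probability $e^{-\lambda/36}$. So a hit remains with probability at least $1-4e^{-\lambda/36}$. By Lemma 3, both $\pi_N$ and $\pi_k$ are then within $t/2$ of the law of the next letter after the same word $V$. ∎

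*Proof of Theorem 2, part 1.* By (1), Lemma 1 and Theorem 4, for each $t>0$ there is $\gamma>0$ with $\mathbb P[\Delta_N>t]=O(N^{-\gamma})$. This is summable over any set with $T(N)=N^{o(1)}$. ∎

For the third part, the learner must recognize the dangerous steps, although it cannot estimate probabilities of long words. The second conclusion of Lemma 3 makes this possible.

*Proof of Theorem 2, part 3.* Throughout, $N$ is large.

**The rule.** Divide the last $d^3/2$ observations into $d^2$ *segments* of length $d/2$. A *test* is a pair $(m,c)$ with $m\ge1$, $a^{|c|+2m}\le d$ and $\hat P(c)\ge d^{-1/4}$. For each test, place $J=\lfloor d/(2|c|+4m)\rfloor$ slots in every segment, and put $\varepsilon=a^{-m}/3200$ and $\lambda=J\hat P(c)$.

The learner abstains unless every word $W$ formed by two consecutive segments has $\hat P(W)\ge N^{-1/4}$ and satisfies the following for every test, with $K$ computed from $\hat P$.

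- (a) Each segment of $W$ has between $\lambda/2$ and $2\lambda$ hits.
- (b) In each suffix of $W$, at most $\lambda/100$ hits are left $4\varepsilon$-bad. In each prefix of $W$, at most $\lambda/100$ hits are right $4\varepsilon$-bad.

We use the inequality of Hoeffding (1963, Section 5): the average of $n$ indicators that form an $r$-dependent sequence deviates from its mean by at least $s$ with probability at most $2\exp(-2\lfloor n/(r+1)\rfloor s^2)$. It shows that, except with probability $N^{-2}$,
$$|\hat P-P|\le N^{-1/3}\quad\text{on all words of length at most }d+1.\tag{5}$$
We work on this event. If $\hat P(W)\ge N^{-1/4}$, then $\hat P/P\in[0.9,1.1]$ on all subwords of $W$, and the same holds for all test words. The empirical and true values of $K$ in (b) then differ by a factor of at most $2$.

**Abstentions are rare.** An abstention requires one of the following, for some $W$ and, in the last two cases, some pair $(m,c)$ with $a^{|c|+2m}\le d$ and $P(c)\ge d^{-1/4}/2$.

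- $P(W)<2N^{-1/4}$. This has probability at most $2N^{-1/8}$.
- The number of hits in a segment differs from $JP(c)$ by more than $JP(c)/4$. By Hoeffding's inequality, this has probability $\exp(-\Omega(\sqrt d/\log d))$.
- A count in (b), taken with the true $K$ and threshold $8\varepsilon$, exceeds $0.009JP(c)$. The dominating binomial in Lemma 4 has mean $JP(c)/400$, so this has probability $\exp(-\Omega(JP(c)))$.

The number of these events is polynomial in $d$. The learner therefore abstains with probability $O(\exp(-d^{1/3}))$. The expected fraction of abstentions in $[2^k,2^{k+1})$ is summable in $k$, so $T(N)/N\to1$ almost surely.

**Outputs are accurate.** Let the process be $m$-dependent and fix $t\in(0,1)$. Take $c$ from Lemma 3 with $\varepsilon=a^{-m}/3200$ and $\delta=\min(\varepsilon,t/2)$. For large $N$, the pair $(m,c)$ is a test. From now on, badness refers to the true $K$.

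Call a segment *clean* if at most $JP(c)/10$ of its hits are left $\varepsilon$-bad in $z_1^N$. By the proof of Lemma 4 and Markov's inequality, a segment is clean with conditional probability at least $1/2$, given the earlier observations. So some segment is clean except with probability $2^{-d^2}$, which is summable in $N$.

Suppose that the learner does not abstain. Then (b) holds with threshold $2\varepsilon$. We claim that if the first segment of a word $W$ is clean, so is the second.

Let $j$ be a hit in the second segment that is left $\varepsilon$-bad in $z_1^N$. At least $\lambda/2-\lambda/9-\lambda/100\ge\lambda/4$ hits $i$ in the first segment are neither left $\varepsilon$-bad in $z_1^N$ nor right $\varepsilon$-bad in the prefix of $W$ that ends just before slot $j$. For each such $i$, apply the second conclusion of Lemma 3 to the part of the sample before slot $j$. It shows that $j$ is left $2\varepsilon$-bad in the suffix of $W$ that starts with the factor $v$ of hit $i$.

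By (a) and (b), at most $2\lambda\cdot\lambda/100$ pairs $(i,j)$ have this last property. The number of such $j$ is therefore at most $8\lambda/100\le JP(c)/10$, which proves the claim.

It follows that the last segment is clean. By (a) and (b), it contains a hit that belongs to none of the three groups discarded in the proof of Theorem 4, with $k=d$. Hence $\|\pi_N-\pi_d\|\le t$. Moreover, (2) and (5) give $\|\hat\pi-\pi_d\|=O(N^{-1/12})$. The result follows from (1) and the Borel–Cantelli lemma, since $t$ is arbitrary. ∎

## 5 Constructions

In both constructions, the letters $w_t$ select an entry of a secret table. The entry is multiplied by a parity of the signs $s_t$ before it affects a label. The full history reveals this parity, whereas a gap in the observations makes it uniform.

*Proof of Theorem 2, part 2, and of Theorem 3.* There is $\gamma>0$ such that $T(M)\ge M^\gamma$ for infinitely many $M$. Fix $p\in(0,1/3]$ with $(1-p)^6\ge2^{-\gamma/2}$.

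**The process.** The *inputs* are three independent i.i.d. sequences:

- $w_t=*$ with probability $p$, and otherwise $w_t$ is a uniform bit;
- $s_t$ is a uniform sign;
- $\rho_t\in[0,1]$ satisfies $\mathbb P[\rho_t=1]\ge1-p$. For the sign problem, $\rho_t\equiv1$.

Call $n$ a *marker* if $w_n=*$. If $\tau$ is the preceding marker, the *key* of $n$ is the binary word $w_{\tau+1}^{n-1}$. Fix a table $\theta$ that assigns a sign to every binary word. Given the inputs, the labels are independent signs, and $y_{n+1}$ has mean
$$\mu_n=\theta(w_{\tau+1}^{n-1})\prod_{j=\tau+1}^ns_j\prod_{j=\tau}^n\rho_j$$
if $n$ is a marker, and mean $\mu_n=0$ otherwise. This defines a stationary process.

**One-dependence.** Let $n$ be the first marker at a time $\ge0$. The sign $s_0$ enters $\mu_n$ and no other mean. After averaging over $s_0$, the label $y_{n+1}$ is thus a fair sign, independent of all other inputs and labels. Every other label at a time $\ge1$ depends only on inputs at times $\ge0$. Hence $z_1^\infty$ is independent of $z_{-\infty}^{-1}$.

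**Fresh steps.** Call a marker $n$ *fresh* if $\tau\ge1$, if $\rho_j=1$ for $\tau\le j\le n$, and if no marker in $[0,n)$ has the same key. Take $M$ with $T(M)\ge M^\gamma$ and put $L=\lceil3\log_2M\rceil$.

The set $T\cap[L+2,M]$ contains at least $M^\gamma/(L+2)-1$ points at mutual distance at least $L+2$. Independently, each of them is a marker with a key of length $L$ and with $\rho=1$ on $[\tau,n]$ with probability at least
$$p^2(1-p)^{2L+2}=\Omega(M^{-\gamma/2}).$$
Two of the words $w_{n-L}^{n-1}$, $0\le n\le M$, coincide with probability at most $M^22^{-L}\le1/M$. So, with probability tending to one, $T$ contains a fresh step larger than $L$. Almost surely, $T$ therefore contains infinitely many fresh steps.

**Errors.** Choose the entries of $\theta$ independently and uniformly. Condition on the inputs, the learner's seed and the auxiliary randomness used to draw the labels. At a fresh step $n$, the sign $\mu_n$ contains a table entry that has not affected $z_1^n$. The events $h_n=-\mu_n$ at the fresh steps in $T$ are thus independent, each with probability $1/2$. Infinitely many of them occur. By Fubini's theorem, this holds almost surely for some fixed $\theta$.

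For this $\theta$ and a fresh $n$, the sign $\mu_n$ is determined by $z_1^n$ and equals $y_{n+1}$. Each error therefore gives $\Delta_n=1$ in the sign problem.

**The smooth version.** Partition $[0,1]$ into six intervals whose lengths are the probabilities of the six values of $(w,s)$. Let $x_t$ be i.i.d. uniform, and read $(w_t,s_t)$ from the interval containing $x_t$. Let $\psi:[0,1]\to[0,1]$ be smooth, zero near both endpoints, and equal to one on a set of measure at least $1-p$. Let $\rho_t$ be the value of $\psi$ at the relative position of $x_t$ in its interval.

Given $y_t$, draw $r_t$ with density $1+\frac12y_t\cos\pi r$, and let $z_t=(x_t,r_t)$. The arguments above apply unchanged, and each error now costs $1/4$.

The conditional density of $z_{n+1}$ is $1+\frac12\bar\mu\cos\pi r$, where $\bar\mu=\mathbb E[\mu_n\mid z_1^n]$. We have $\bar\mu=\mu_n$ unless $n$ is the only marker in $[1,n]$. In that case, averaging over $s_0$ leaves only the contribution of $\tau=0$:
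$$\bar\mu=p\,\mathbb E[\rho_0]\,\theta(w_1^{n-1})\prod_{j=1}^ns_j\rho_j.$$
So $\bar\mu$ is a finite sum of functions with disjoint supports, one for each pattern of intervals from time $\max(\tau,1)$ to time $n$. Each is a constant in $[-1,1]$ times a product of rescaled copies of $\psi$ in distinct variables. A derivative of order $k$ affects at most $k$ factors, and the others lie in $[0,1]$. Its bound is therefore independent of $n$. ∎

For mixing processes we superpose infinitely many scales, and we also keep the markers secret.

*Proof of Theorem 1, part 2.*

**The process.** Let $w_t$ be independent uniform bits and $s_t$ independent uniform signs. Scale $i\ge1$ has integer parameters $k_i,L_i\ge1$ and two *secrets*: a set $G_i\subseteq\{0,1\}^{L_i}$ and a table $\theta_i:\{0,1\}^{L_i}\to\{\pm1\}^{k_i}$.

Write $C_i(n)=w_{n-L_i+1}^n$. Call $n$ *$i$-active* if $C_i(n)\in G_i$ and $C_i(n')\notin G_i$ for $n-L_i\le n'<n$. This depends only on the *window* $[n-2L_i+1,n]$, which has an older and a younger half. Two $i$-active times differ by more than $L_i$. Their older halves are thus disjoint, and so are their younger halves.

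Number the triples (scale $i$, coordinate in $\{1,\dots,k_i\}$, half) by $e=1,2,\dots$ in order of increasing scale. The first $i$ scales use the numbers up to $E_i=2(k_1+\dots+k_i)$. For an $i$-active $n$ and a coordinate, the *pad* consists of the positions in each half that are congruent to $n$ modulo $2^e$, where $e$ is the number of the corresponding triple.

If $n$ is $i$-active, let $B_i(n)$ be the vector $\theta_i(C_i(n))$ with each coordinate multiplied by the product of the $s_t$ over its pad. Otherwise, draw $B_i(n)$ independently and uniformly from $\{\pm1\}^{k_i}$. Scale $i$ *fires* at $n$ if all coordinates of $B_i(n)$ after the first equal $1$. The label $y_{n+1}$ is the first coordinate of $B_i(n)$ for the largest $i$ that fires, and $1$ if there is no largest one. For fixed secrets, this process is stationary.

**Mixing.** Put $m_0=0$, $m_i=(4i+1)2^{E_i}$ and $\gamma_i=2^{-i}\min\{1,\bar\beta(1),\dots,\bar\beta(m_i)\}$. We claim that $\beta\le\bar\beta$ whenever
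$$|G_i|\,2^{-L_i}\le\frac{\gamma_i}{4L_i}\quad\text{for all }i.\tag{6}$$

Let $m_i<j\le m_{i+1}$. Let $\Omega$ be the event that no active window of a scale above $i$ contains $j-1$. By (6),
$$\mathbb P[\Omega^c]\le\sum_{r>i}\gamma_r/2\le\bar\beta(j)/2.$$
Condition on a sequence $w$ in $\Omega$. The signs in the gap $[1,j-1]$ do not affect $z_{-\infty}^0$. They affect $z_j^\infty$ only through the active windows that contain $j-1$, of which there are at most $2i$. Call such a window *crossing* if it also contains $0$. For $i=0$ there are none.

For $i\ge1$, the halves of these windows have at most $4i$ left endpoints. So the gap contains an interval $I$ of length $2^{E_i}$ that each half either contains or misses. Each pad meets $I$ in either no points or $2^{E_i-e}$ points, and different pads that meet $I$ have different numbers $e$. In any nonempty collection of these intersections, the largest has more points than all the others together. The nonempty intersections are therefore linearly independent over $\mathbb F_2$.

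Every pad of a crossing window meets $I$. Hence no linear relation among the pads, restricted to the gap, involves a crossing window. The vectors $B$ of the crossing windows are consequently independent and uniform, given the signs outside the gap and the parities of the other pads.

Define $\tilde z_j^\infty$ by replacing every $B_r(n)$ whose window is not contained in $[1,\infty)$ with an independent uniform vector. This sequence is independent of $z_{-\infty}^0$. We have shown that $(z_{-\infty}^0,z_j^\infty)$ and $(z_{-\infty}^0,\tilde z_j^\infty)$ have the same law on $\Omega$. Thus $\beta(j)\le2\mathbb P[\Omega^c]\le\bar\beta(j)$. The same proof applies when only finitely many scales are present.

**Choice of the scales.** We choose all secrets independently. The tables are uniform. To obtain $G_i$, include each word independently with probability $q_i=\gamma_i/(8L_i)$, and replace the result by the empty set if it violates (6).

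Start with $L_0=0$, and suppose that the parameters of the scales below $i$ have been chosen. Put $k_i=L_{i-1}+i$, which determines $\gamma_i$. Let $Q$ be the model that has only the scales $1,\dots,i$ and has $G_i=\emptyset$. It does not depend on $L_i$, and it is a mixture of processes with $\beta\le\bar\beta$. By the assumption on the learner and dominated convergence, $T(M)/\log M\to\infty$ in $Q$-probability along $\mathcal N$.

We let $M\to\infty$ in $\mathcal N$, with $L_i=\lceil3\log_2M\rceil$. Under $Q$, consider
$$S=\{n\in T\cap[2L_i,M]:\ B_i(n)=(-h_n,1,\dots,1)\}.$$
The vector $B_i(n)$ is independent of $z_1^n$, the seed and the earlier vectors. Each selected step in $[2L_i,M]$ thus belongs to $S$ with conditional probability $2^{-k_i}$. Hence $|S|/L_i\to\infty$ in probability.

Let $D$ be the event that the words $C_i(n)$, $0\le n\le M$, are distinct. It has probability at least $1-1/M$. Now draw the random set $G_i$ independently of the experiment $Q$, at first without the replacement step. Given an outcome in $D$, each $n\in S$ is $i$-active with probability $q_i(1-q_i)^{L_i}\ge q_i/2$. Any two of these events are disjoint or independent. By Chebyshev's inequality, none occurs with probability at most $2/(q_i|S|)$. The replacement step occurs with probability at most $1/(q_i2^{L_i})\to0$. So $S$ contains an $i$-active step with probability tending to one.

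We transfer this to the full model. Condition on $G_i$ and on the inputs, with $w$ in $D$. The vectors $B_i(0),\dots,B_i(M)$ are still independent, uniform and independent of the lower scales, because the active ones use distinct table entries. The two experiments can therefore be coupled to agree up to time $M$ on $D$, unless a higher scale fires. For any later choice of increasing $L_r$, a higher scale fires at a given time with probability at most
$$\sum_{r>i}2^{1-k_r}\le2^{-L_i}\le M^{-3}.$$
So the coupling succeeds with probability tending to one.

This bound has a second consequence. By Markov's inequality, except with probability $1/M$, the following holds for all $1\le n\le M$: given the secrets and $z_1^n$, a higher scale fires at $n$ with probability at most $1/M$.

At an $i$-active step $n\in S$, the vector $B_i(n)$ is determined by the secrets and $z_1^n$. Then $R_n(h_n)\ge1-1/M$, and so $\Delta_n\ge1-2/M$. We can therefore fix $M=M_i$ with $L_i>L_{i-1}$ such that, whatever the later choices,
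$$\mathbb P\big[\Delta_n\ge1-2/M_i\text{ for some }n\in T\cap[2L_i,M_i]\big]\ge1-1/i.$$
Almost surely, infinitely many of these events occur. By Fubini's theorem, this is also true for some fixed choice of the secrets. That choice satisfies (6). ∎

## 6 Discussions

Our examples do not contradict the guarantees for a fixed history length. In Theorem 3, those guarantees apply for every $d$, and yet the learner fails for the full history.

The exponent in Theorem 4 must depend on the process. Suppose that, for $t=1/8$, one exponent worked for all one-dependent processes of the sign problem. Then ECRM would eventually have $\Delta_N<1$ on the schedule $\{j^k:j\ge1\}$ for a large enough $k$, contrary to Theorem 2. Similarly, finite dependence cannot be replaced by any positive mixing rate, since the proof of Theorem 2, part 1, would then contradict Theorem 1.

Zimin and Lampert ask how the history length should be chosen and whether it should grow with the sample. For the criterion studied here, a length of order $\log N$ attains every threshold without knowledge of the mixing rate or of the range of dependence.

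## 7 Conclusion and possible extensions

We determined how often the full-history conditional risk can be minimized with an almost sure guarantee, for mixing and for finitely dependent processes on a finite alphabet. Improving a positive summable mixing rate does not change the answer, while passing to finite dependence does.

Several cases remain open. Our lower bounds use up to twelve letters, and we have not treated the smallest alphabets. We also do not know the thresholds for nonsummable mixing rates. On continuous spaces we have proved only the negative result, and it would be useful to find regularity conditions under which Theorem 4 extends to them.
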